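# Exponents of Slicing: Why Sliced Mutual Information Keeps Everything or Almost Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

On vectors made of $d$ independent copies of a dependent pair, sliced mutual information (SMI) is known to grow like $d$ if the pair is discrete and to decay like $1/d$ if it is Gaussian. We determine what happens for other pairs. If the pair has finite mutual information (MI), then SMI either equals MI in every dimension or is a vanishing fraction of it. A Hausdorff-dimension condition on the marginals decides which. Under exponential tails, SMI is asymptotic to $c\,d^{-m}$ for an integer $m\ge-1$. We compute $m$ and $c$, and show that every such integer occurs. No density is assumed, and the rates extend to infinite MI whenever SMI is finite.

## 1 Introduction

Mutual information is hard to estimate in high dimensions. The $k$-sliced mutual information (Goldfeld and Greenewald, 2021; Goldfeld et al., 2022) replaces it with an average over independent, uniformly random $d\times k$ matrices $\Theta,\Phi$ with orthonormal columns:

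$$\mathsf{SI}_k(\mathbf X;\mathbf Y)=\mathsf I(\Theta^\top\mathbf X;\Phi^\top\mathbf Y\mid\Theta,\Phi).$$

Semenenko et al. (2025) test this quantity on vectors whose coordinate pairs are independent copies of one pair $(X,Y)$, so that MI equals $d\,\mathsf I(X;Y)$. They prove that SMI decays to zero for Gaussian pairs, and observe a $1/d$ trend on three non-Gaussian families. They call this a curse of dimensionality. Yet their Example C.1 shows that for discrete data SMI equals MI, and so grows linearly.

This raises a question: *which pairs are cursed, and which rates are possible?* Mixed laws and singular continuous laws might be expected to fill the range between the two examples. They do not. For any correlated pair with exponential tails and finite MI, we prove that

$$
\mathsf{SI}_k(\mathbf X;\mathbf Y)\sim
\begin{cases}
d\,\mathsf I(X;Y)&\text{if both marginals are thin,}\\
-\frac k2\log(1-\eta^2)&\text{if only } Y\text{ is thin,}\\
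k^2\rho^2/(2d)&\text{if neither is thin.}
\end{cases}
$$

Here $\rho$ is the correlation coefficient, $\eta^2=\operatorname{Var}\mathbb E[X\mid Y]/\operatorname{Var}X$ is the squared correlation ratio, and thinness is a form of zero-dimensionality defined below.

**Contribution.**

1. **All or Nothing.** Without moment assumptions, the fraction of MI kept by slicing is identically one or tends to zero.
2. **Integer Exponents.** Under exponential tails, we find the leading term of SMI for every dependent pair whose SMI is eventually finite.
3. **Status of the $1/d$ Law.** We characterize when the observed law holds and give its constant. For uncorrelated pairs the decay can be $d^{-m}$ with $m$ arbitrarily large, even if $Y$ is a polynomial in $X$.

Sections 2 and 3 give definitions and earlier work. Section 4 states the results, Section 5 gives examples, and Section 6 discusses them. Sections A and B contain the proofs.

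## 2 Preliminaries

**Information Measures.** We write $\mathsf H$, $\mathsf h$ and $\mathsf{KL}$ for discrete entropy, differential entropy and relative entropy, in nats. Conditioning one of these quantities, or $\mathsf I$, on an event means computing it under the conditional probability. For discrete $\xi$, the chain rule gives

$$|\mathsf I(U;V\mid Z,\xi)-\mathsf I(U;V\mid Z)|\le\mathsf H(\xi).\tag{1}$$

**Product Model.** Throughout, $X$ and $Y$ are real random variables that are not independent. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, with $\mathbf X=(X_1,\dots,X_d)$ and $\mathbf Y=(Y_1,\dots,Y_d)$. We fix $k$, take $d\ge k$, and set

$$s_d=\mathsf{SI}_k(\mathbf X;\mathbf Y),\qquad u_d=\mathsf I(\Theta^\top\mathbf X;\mathbf Y\mid\Theta).$$

By data processing, $s_d\le u_d\le d\,\mathsf I(X;Y)$. Neither quantity changes when $X$ or $Y$ is shifted or rescaled. We say that $X$ has *exponential tails* if $\mathbb Ee^{\varepsilon|X|}<\infty$ for some $\varepsilon>0$. It is *standardized* if it has mean zero and variance one.

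**Thin and Thick Variables.** We call $X$ *thin* if, for every $d$, the vector $\mathbf X$ lies almost surely in a Borel set of Hausdorff dimension zero. Otherwise $X$ is *thick*. Discrete variables are thin. Variables with a nonzero absolutely continuous part are thick, and so is the Cantor distribution.

## 3 Background

**Dimension dependence of SMI.** For well-conditioned jointly Gaussian vectors, Goldfeld et al. (2022, Theorem 3) find the leading term of SMI. In our model it is $k^2\rho^2/(2d)$. They ask when this Gaussian part also dominates for other laws. Their bound on the remainder is $\tilde O(d^{-1/4}+d^{-1/(2k+2)})$, which exceeds the Gaussian part. Semenenko et al. (2025) give an exact Gaussian formula and list the lack of precise non-Gaussian expressions as a limitation.

**Central limit theorems.** Unweighted i.i.d. sums with finite variance either remain singular or converge in total variation (Prokhorov, 1952; see also Xia, 2016). Barron (1986) proved convergence in entropy. Bobkov et al. (2013) expanded the entropy to all orders, assuming that some sum has a density with finite entropy. We borrow the splitting of summands and the Hermite approximation from this literature. Our slices need not have densities in any dimension, so the splitting must be done at the level of MI.

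That random weights speed up the central limit theorem was shown by Klartag and Sodin (2011). The variance of a conditional moment, which appears in Theorem 4.2(b), also governs side-channel leakage under large Gaussian noise (Rioul et al., 2021).

**Projections of measures.** Typical projections of a measure of small dimension are almost surely injective (Barański et al., 2020). Typical projections of a measure of large dimension are absolutely continuous, by the energy method of Kaufman (1968). We use both facts.

## 4 Theoretical analysis

The first result needs no assumption on tails.

**Theorem 4.1.** Let $\mathsf I(X;Y)<\infty$. If $X$ and $Y$ are both thin, then $s_d=\mathsf I(\mathbf X;\mathbf Y)$ for all $d\ge k$. Otherwise $s_d/\mathsf I(\mathbf X;\mathbf Y)\to0$.

To state the rates, let $g,g'\sim\mathcal N(0,\mathrm I_k)$ be independent, and put

$$A_a=\mathbb E|g|^{2a}=k(k+2)\cdots(k+2a-2),\qquad B_a=\mathbb E(g\cdot g')^a.$$

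For even $a$ we have $B_a=(a-1)!!\,A_{a/2}$. For $a,b\ge1$, define $c_{ab}=\operatorname{Cov}(X^a,Y^b)$ and

$$
(e_{ab},w_{ab})=\begin{cases}(a+b-2,\ B_aB_b)&\text{if $a$ and $b$ are both even,}\\(a+b-1,\ A_aA_b)&\text{otherwise.}\end{cases}
$$

**Theorem 4.2.** Let $X,Y$ be standardized with exponential tails, and let $s_d<\infty$ for all large $d$.

(a) If both are thin, then $s_d=d\,\mathsf I(X;Y)$.

(b) If $X$ is thick and $Y$ is thin, there is a least $j\ge1$ with $v_j:=\operatorname{Var}\mathbb E[X^j\mid Y]>0$. Moreover $v_1<1$, and

$$s_d\to-\frac k2\log(1-v_1)\quad\text{if }j=1,\qquad s_d\sim\frac{A_jv_j}{2\,j!}\,d^{1-j}\quad\text{if }j\ge2.$$

(c) If both are thick, then $m=\min\{e_{ab}:c_{ab}\ne0\}$ is finite, and

$$s_d\sim d^{-m}\sum_{a,b:\ e_{ab}=m}\frac{w_{ab}\,c_{ab}^2}{2\,a!\,b!}.$$

Up to exchanging $X$ and $Y$, these cases are exhaustive. Part (b) comes from the following statement about slicing only one side.

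**Proposition 4.3.** Let $X$ be thick and standardized, with exponential tails. Let $Y$ be arbitrary, and let $u_d<\infty$ for all large $d$. Then the conclusions of Theorem 4.2(b) hold for $u_d$.

Eventual finiteness is necessary for any asymptotic formula. It holds if $\mathsf I(X;Y)<\infty$. A mild condition on the marginals also ensures it, however strong the dependence.

**Proposition 4.4.** Suppose that for some $\alpha>0$,

$$\mathbb E\big[|X|^\alpha+|Y|^\alpha+|X_1-X_2|^{-\alpha}+|Y_1-Y_2|^{-\alpha}\big]<\infty.$$

Then $s_d<\infty$ for all $d\ge\max(k,2k/\alpha)$.

Taking $m=1$ and $m=2$ in Theorem 4.2(c) gives the following.

**Corollary 4.5.** In case (c), $d\,s_d\to k^2\rho^2/2$. If $\rho=0$, then

$$d^2s_d\to\frac{k^2(k+2)}4\,(c_{12}^2+c_{21}^2)+\frac{k^2}8\,c_{22}^2.$$

***Remark* 4.6.** This answers the question of Goldfeld et al. (2022) for product laws with exponential tails and finite MI. The Gaussian part is the leading term exactly when both marginals are thick and $\rho\neq0$.

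## 5 Synthetic examples

**Every exponent occurs.** Let $U$ be uniform on $[0,2\pi]$, let $m\ge1$, and put $X=\sqrt2\cos U$ and $Y=\sqrt2\cos mU$. Then $Y$ is a polynomial in $X$ and MI is infinite. Proposition 4.4 applies with $\alpha=1/2$. Orthogonality of cosines gives $c_{ab}=0$ for $a<m$, as well as $c_{m2}=0$ and $c_{m1}^2=2^{1-m}$. Hence

$$s_d\sim\frac{kA_m}{2^m\,m!}\,d^{-m}.$$

**Rounding.** Let $(X,Y)$ be Gaussian with $0<\rho<1$, so that $s_d$ is of order $1/d$. Rounding $Y$ to a grid, however fine, makes $s_d$ converge to a positive constant. Rounding $X$ as well makes it grow linearly.

**A delayed curse.** Take independent fair signs $\epsilon_n,\epsilon_n'$ and $0<\lambda<1/2$. Put

$$X=\epsilon_0+\sum_{n\ge1}\epsilon_n\lambda^n,\qquad Y=\epsilon_0+\sum_{n\ge1}\epsilon'_n\lambda^n.$$

The supports of $\mathbf X$ and $\mathbf Y$ have dimension $d/\log_2(1/\lambda)$. By Lemma A.1, $s_d=d\log2$ for $k\le d<k\log_2(1/\lambda)$. Nevertheless, $s_d\sim k^2(1-\lambda^2)^2/(2d)$. Thus SMI can equal MI over an arbitrarily long range of dimensions before it decays.

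**A thick variable of dimension zero.** Split the binary digit positions into consecutive intervals of lengths $2^{n^2}$. Write a uniform variable on $[0,1]$ as $U'+U''$, where $U'$ keeps the digits in the odd intervals and $U''$ keeps the rest. Both have supports of Hausdorff dimension zero. Let the law of $X$ be the equal mixture of their laws. Then $X_1+X_2$ has a uniform component, so $X$ is thick. Thinness therefore cannot be tested at $d=1$ alone.

**A tail condition is needed.** Let $X=Y$ be standard Cauchy, so that Proposition 4.4 applies. Slice with independent standard Gaussian rows $g_i,h_i$ (see Section A) and divide by $d$. The conditional characteristic function of the two slices is

$$\exp\Big(-\frac1d\sum_i|g_i\cdot t+h_i\cdot t'|\Big)\longrightarrow\exp\Big(-\sqrt{2(|t|^2+|t'|^2)/\pi}\Big)\quad\text{a.s.}$$

The limit does not factorize. Lower semicontinuity of MI and Fatou's lemma give $\liminf s_d>0$, although both marginals are thick.

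## 6 Discussion

**Results.** In the product model, the marginals alone decide whether slicing keeps all of the information or a vanishing fraction. In the second case, with exponential tails, the leading term depends only on finitely many moments or conditional moments.

**Impact.** Consider two pairs covered by Theorem 4.2(c) with different values of $|\rho|$. For large $d$, SMI ranks them by $|\rho|$, whatever their MI. Raising $k$ to another fixed value changes the constant but never the exponent.

**Limitations.** We treat fixed $k$ and i.i.d. coordinate pairs, and we study the population quantity rather than its estimators. The convergence is not uniform in the law, as the delayed curse shows. We do not determine the rates for heavy tails.

## A Supplementary theory

Constants $c,C>0$ do not depend on $d$, which is taken large. A quantity is *negligible* if it is $O(d^{-p})$ for every $p$. By Cauchy–Schwarz, if $\mathbb EZ^2$ grows at most polynomially in $d$, then discarding an event of negligible probability changes $\mathbb EZ$ negligibly.

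Let $G,H$ be independent $d\times k$ standard Gaussian matrices. Take $\Theta=G(G^\top G)^{-1/2}$ and $\Phi=H(H^\top H)^{-1/2}$, with rows $\theta_i$ and $\phi_i$. Put $S=\Theta^\top\mathbf X$ and $T=\Phi^\top\mathbf Y$. Given $G$ and $H$, these are invertible images of $G^\top\mathbf X$ and $H^\top\mathbf Y$.

We treat two settings together, and assume in each that $J_d<\infty$ for all large $d$.

| Setting | Hypothesis | $J_d$ | Environment $\omega$ | Sum $R$ |
|---|---|---|---|---|
| (I) | $X,Y$ thick | $s_d$ | $(G,H)$ | $(G^\top\mathbf X,H^\top\mathbf Y)$ |
| (II) | $X$ thick | $u_d$ | $(G,\mathbf Y)$ | $G^\top\mathbf X$ |

### A.1 Injectivity and smoothing

**Lemma A.1.** (Barański et al. (2020, Corollary 1.5)) If a probability measure on $\mathbb R^d$ is carried by a Borel set of Hausdorff dimension less than $k$, then for almost every $\Theta$ the map $x\mapsto\Theta^\top x$ is injective on a Borel set of full measure.

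In particular, slicing a vector with thin coordinates does not change its MI with anything else.

**Lemma A.2.** In both settings, for all large $d$, the law of $(\omega,R)$ is not singular with respect to $\mathbb P_\omega\otimes\mathrm{Leb}$.

*Proof of Lemma A.2.* Let $\lambda$ be a finite measure on $\mathbb R^d\times\mathbb R^d$, and let $\lambda_{G,H}$ be its image under $(x,y)\mapsto(G^\top x,H^\top y)$. Averaging over $G,H$ and then integrating over frequencies gives

$$\mathbb E\|\widehat{\lambda_{G,H}}\|_2^2=(2\pi)^k\iint|x-x'|^{-k}|y-y'|^{-k}\,d\lambda(x,y)\,d\lambda(x',y').\tag{2}$$

When this is finite, $\lambda_{G,H}$ almost surely has an $L^2$ density.

Since $X$ is thick, in some dimension the law $\mu$ of $\mathbf X$ is not carried by a set of dimension zero. The points where the lower local dimension of $\mu$ vanishes form a set of Hausdorff dimension zero (Falconer, 1997, Proposition 2.3). So for some $\alpha,C>0$, the set

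$$K=\{x:\mu(B(x,t))\le Ct^{2\alpha}\text{ for all }t>0\}$$

has positive measure. It has finite $\alpha$-energy, that is, $\iint_{K^2}|x-x'|^{-\alpha}d\mu\,d\mu<\infty$. The restriction of $\mu^{\otimes n}$ to $K^n$ then has finite $n\alpha$-energy, and hence finite $k$-energy once $n\ge k/\alpha$.

In setting (I), impose this event on one group of coordinates of $\mathbf X$. Impose the analogous event for $Y$ on a disjoint group of coordinates of $\mathbf Y$. The two groups are independent, so the restricted law $\lambda$ of $(\mathbf X,\mathbf Y)$ is nonzero. Bound $|x-x'|$ from below using the first group, and $|y-y'|$ using the second. Then (2) is at most a constant times a product of two finite energies, which proves the claim.

In setting (II), the same computation without $H$ shows that the law of $(G,R)$ is absolutely continuous with respect to $\mathbb P_G\otimes\mathrm{Leb}$ on some Borel set of positive probability. Since $\mathsf I(G,R;\mathbf Y)=u_d<\infty$, we have $\mathbb P_{G,R,\mathbf Y}\ll\mathbb P_{G,R}\otimes\mathbb P_{\mathbf Y}$. Restricting to that set proves the claim. □

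Call a probability measure *nice* if it has a density bounded by $L$ and is supported in the centered ball of radius $L$. Given an event $\mathcal A$, call $(R,\omega)$ *smooth on $\mathcal A$* if $\mathbb P(R\in\cdot\,,\mathcal A\mid\omega)$ is almost surely a mixture of convolutions of probability measures, each with at least $cd$ nice factors. Here $c$ and $L$ are constants. This property survives taking marginals of $R$ and averaging over part of $\omega$.

**Lemma A.3.** In both settings there is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le Ce^{-cd}$ on which $(R,\omega)$ is smooth. Up to negligible errors,

$$s_d=\mathbb P(\mathcal A)\,\mathsf I(S;T\mid G,H,\mathcal A)\ \text{ in (I)},\qquad u_d=\mathbb P(\mathcal A)\,\mathsf I(S;\mathbf Y\mid G,\mathcal A)\ \text{ in (II)}.$$

*Proof of Lemma A.3.* Choose $n_0\ge k$ such that Lemma A.2 holds in dimension $n_0$ and $J_n<\infty$ for all $n\ge n_0$. Cut the coordinates into $q=\lfloor d/n_0\rfloor-1$ blocks of length $n_0$ and a last block of length in $[n_0,2n_0)$. Then $R=\sum_bR_b$, and the pairs $(\omega_b,R_b)$ belonging to different blocks are independent.

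For $b\le q$, let $\psi$ be the density of the absolutely continuous part of the law of $(\omega_b,R_b)$. Let $\mathcal U$ be the set where $\psi\le\sqrt L$ and $|R_b|\le L$, with a null set carrying the singular part removed. Define

$$\xi_b=\mathbf 1\Big\{(\omega_b,R_b)\in\mathcal U,\ \ \mathbb P\big((\omega_b,R_b)\in\mathcal U\mid\omega_b\big)\ge L^{-1/2}\Big\}.$$

For large $L$ we have $\pi:=\mathbb P(\xi_b=1)>0$. Given $\omega_b$ and $\xi_b=1$, the law of $R_b$ is nice. Put $\mathcal A=\{\sum_b\xi_b\ge\pi q/2\}$. Hoeffding's inequality bounds $\mathbb P(\mathcal A^c)$. Smoothness holds because the $R_b$ remain independent given $\omega$ and $\xi=(\xi_b)$.

For the last claim in setting (I), apply (1) to $\mathbf 1_{\mathcal A}$, whose entropy is negligible. It then suffices to show that $\mathsf I(S;T\mid G,H,\mathcal A^c)\le Cd$. By (1), this quantity is at most

$$q\log2+\max_x\mathsf I(S;T\mid G,H,\xi=x),$$

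where $x$ ranges over values of positive probability. Given $\xi=x$ the blocks are independent. By data processing, the last term is therefore at most the sum of the corresponding terms for single blocks. By (1), block $b\le q$ contributes at most $(J_{n_0}+\log2)/\mathbb P(\xi_b=x_b)\le C$. The last block contributes at most $\max_{n_0\le n<2n_0}J_n$.

Setting (II) is identical, with $\mathbf Y$ in place of $T$. □

### A.2 Entropy near the Gaussian

Fix an integer $N$, let $n\in\{k,2k\}$, and put $r=d^{1/10}$ and $D=[-\log d,\log d]^n$. Let $\varphi$ be the standard Gaussian density, and let $\mathrm{He}_\alpha$ be the monic Hermite polynomials. For a law $P$ on $\mathbb R^n$ with all moments finite, define the formal power series

$$e^{\Lambda_P(z)}=e^{-z\cdot z/2}\int e^{z\cdot w}\,dP(w)=\sum_\alpha\gamma_\alpha z^\alpha,\qquad\Lambda_P(0)=0,$$

and the polynomial

$$f_P=\sum_{\alpha\in\{0,\dots,N\}^n}\gamma_\alpha\mathrm{He}_\alpha.$$

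The Fourier transform of $f_P\varphi$ is $e^{-|t|^2/2}\sum_{\alpha\in\{0,\dots,N\}^n}\gamma_\alpha(it)^\alpha$. The map $P\mapsto f_P\varphi$ commutes with mixtures, marginals and products.

Call $P$ *regular* if, on the complex polydisc $|z|_\infty<r$, its Laplace transform converges and $\Lambda_P$ is holomorphic with $|\Lambda_P|\le1$. Cauchy's estimates then give $|\gamma_\alpha|\le e\,r^{-|\alpha|}$. Hence $f_P=1+o(1)$ uniformly on $D$, and

$$\mathcal H(P):=-\int_Df_P\varphi\log(f_P\varphi)=\frac n2\log(2\pi e)+o(1).\tag{3}$$

All estimates below are uniform over regular laws.

**Lemma A.4.** Let $(R,\omega)$ be smooth on $\mathcal A$, where $\mathbb P(\mathcal A^c)\le Ce^{-cd}$. Let $W=M(\omega)R+b(\omega)$, with $\mathbb E|W|^4$ and $\mathbb E\log^2|\det M|$ polynomially bounded. Let $P$ be the law of $W$ given $\omega$. Let $\mathcal E$ be an event determined by $\omega$, with negligible complement. Suppose that on $\mathcal E$ the law $P$ is regular and the singular values of $\sqrt d\,M$ lie in $[c,C]$. Then

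$$\mathbb P(\mathcal A)\,\mathsf h(W\mid\omega,\mathcal A)=\mathbb E[\mathbf 1_{\mathcal E}\mathcal H(P)]+O(d^{-N/20}).$$

*Proof of Lemma A.4.* Put $a=\mathbb P(\mathcal A\mid\omega)$ and $\chi(x)=-x\log x$. Let $p$ be the density of $\mathbb P(W\in\cdot\,,\mathcal A\mid\omega)$. The left side equals $\mathbb E[\int\chi(p)+a\log a]$, and $\mathbb E|a\log a|\le\mathbb P(\mathcal A^c)$.

We have $p\le L/|\det M|$ and $\chi(p)\le p|w|^2+e^{-|w|^2}$. Thus $\int\chi(p)$ has a polynomially bounded second moment. Discarding an event of negligible probability, we may assume that $\mathcal E$ holds and $1-a\le\mathbb P(\mathcal A^c)^{1/2}$. We first show that

$$\|p-f_P\varphi\|_2=O(r^{-N-1}).\tag{4}$$

For $|t|_\infty\le r/2$, we have $|\hat p-\hat P|\le1-a$. The bounds on $\gamma_\alpha$ also give

$$|\hat P(t)-\widehat{f_P\varphi}(t)|\le Ce^{-|t|^2/2}(|t|_\infty/r)^{N+1}.$$

For higher frequencies, consider a nice measure $\nu$. For any phase $\beta$ and any $\delta\in(0,1)$, the set of $x$ for which $t\cdot x-\beta$ is within $\delta\min(|t|,1)$ of $2\pi\mathbb Z$ has $\nu$-measure at most $C\delta$. Taking $\delta$ small and integrating $1-\cos(t\cdot x-\beta)$ gives

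$$|\hat\nu(t)|\le e^{-c\min(|t|^2,1)}.$$

Also $\|\hat\nu\|_2\le C$. In each convolution, use the $L^2$ bound for one nice factor and the pointwise bound for the others. By Minkowski's inequality, the $L^2$ norm of $\hat p$ on $|t|_\infty>r/2$ is at most $Cd^{n/4}e^{-cr^2}$. That of $\widehat{f_P\varphi}$ is negligible too. Plancherel's theorem proves (4).

For $x\ge0$ and $0\le y\le1$,

$$|\chi(x)-\chi(y)|\le C\big(|x-y|^{1/2}+|x-y|^2\big).$$

Together with (4) and Hölder's inequality, this gives $\int_D\chi(p)=\mathcal H(P)+O(r^{-N/2})$.

Outside $D$, use the same inequality with $y=0$. By (4), $\int_{D^c}p^2=O(r^{-2N-2})$. For every fixed $\lambda>0$,

$$\Big(\int_{D^c}\sqrt p\Big)^2\le\int e^{\lambda|w|_\infty}\,dP\cdot\int_{D^c}e^{-\lambda|w|_\infty}\,dw.$$

The first factor is bounded by regularity, and the second is $O(d^{-\lambda/2})$. Thus $\int_{D^c}\sqrt p$ is negligible. □

For a power series, write $\|\sum_\alpha\beta_\alpha z^\alpha\|^2=\sum_{\alpha\in\{0,\dots,N\}^n}\alpha!\,\beta_\alpha^2$.

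**Lemma A.5.** For regular $P$ and $Q$, up to a negligible error,

$$\int_Df_P\varphi\log\frac{f_P}{f_Q}=\Big(\frac12+o(1)\Big)\|\Lambda_P-\Lambda_Q\|^2.$$

*Proof of Lemma A.5.* On $D$, Taylor's formula gives

$$f_P\log(f_P/f_Q)=f_P-f_Q+(\tfrac12+o(1))(f_P-f_Q)^2.$$

Extending the integrals of $(f_P-f_Q)\varphi$ and $(f_P-f_Q)^2\varphi$ to $\mathbb R^n$ changes them negligibly. The first becomes zero. By Hermite orthogonality, the second becomes $\|e^{\Lambda_P}-e^{\Lambda_Q}\|^2$.

In the finite-dimensional algebra $\mathbb R[z]/(z_1^{N+1},\dots,z_n^{N+1})$, both $\Lambda_P$ and $\Lambda_Q$ are $O(1/r)$. Therefore $e^{\Lambda_P}-e^{\Lambda_Q}=(\Lambda_P-\Lambda_Q)(1+O(1/r))$ in that algebra, and the claim follows. □

### A.3 Regularity of the slices

Now let $X$ be standardized with exponential tails. In setting (I), assume the same of $Y$. In setting (II), put

$$\tau^2=\mathbb E\operatorname{Var}(X\mid Y)=1-v_1,\qquad S^\circ=(S-\mathbb E[S\mid\omega])/\tau.$$

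Here $\tau>0$, since otherwise $R$ would be a function of $\omega$, contrary to Lemma A.2.

**Lemma A.6.** There are events $\mathcal E\subset\mathcal E_G$ with negligible complements, determined by $\omega$ and by $G$ respectively, such that:

1. On $\mathcal E_G$, the spectrum of $G^\top G$ lies in $[d/2,2d]$, and the law of $S$ given $G$ is regular.
2. On $\mathcal E$ in setting (I), the same holds for $H$ and $T$. Moreover, the law of $(S,T)$ given $\omega$ and the product of its marginals are regular.
3. On $\mathcal E$ in setting (II), the law of $S^\circ$ given $\omega$ is regular.

*Proof of Lemma A.6.* Put $\ell=d^{1/100}$. Let $\mathcal E_G$ be the event that the spectral bound holds and $\max_i|\theta_i|\le\ell/\sqrt d$. Its complement is negligible by Gaussian tail bounds. Define $\mathcal E_H$ likewise.

In setting (I), let $\mathcal E=\mathcal E_G\cap\mathcal E_H\cap\{\|\Theta^\top\Phi\|_{\rm op}\le d^{-1/3}\}$. Each entry of $\Theta^\top\Phi$ is distributed as a coordinate of a uniform unit vector, so $\mathbb P(\mathcal E^c)$ is negligible.

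In setting (II), let $\mathcal E$ be the part of $\mathcal E_G$ where

$$\max_i\mathbb E[e^{|X_i|/\ell}\mid Y_i]\le2,\qquad\Big\|\sum_i\theta_i\theta_i^\top\big(\operatorname{Var}(X_i\mid Y_i)-\tau^2\big)\Big\|_{\rm op}\le d^{-1/3}.$$

By Jensen's and Markov's inequalities, the first condition fails with probability at most $Cd\,2^{-\varepsilon\ell}$. Given $G$ in $\mathcal E_G$, the Marcinkiewicz–Zygmund inequality bounds the $L^p$ norm of the matrix sum by $C_p\ell^2/\sqrt d$ for every $p$. So $\mathbb P(\mathcal E^c)$ is again negligible.

Each law in the statement is that of a sum of at most $2d$ independent terms. Each term is a linear image, with operator norm $O(\ell/\sqrt d)$, of a centered vector $V$ with $\mathbb Ee^{|V|/\ell}\le4$. For such $V$ and complex $|\zeta|\le c/\ell$,

$$\log\mathbb Ee^{\zeta\cdot V}=\tfrac12\zeta^\top\operatorname{Cov}(V)\zeta+O(\ell^3|\zeta|^3).$$

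The total covariance is $\mathrm I+O(d^{-1/3})$. Hence, for $|z|_\infty<r$,

$$|\Lambda(z)|\le Cd^{-1/3}r^2+Cd\,(\ell^2r/\sqrt d)^3=o(1).\qquad\square$$

Lemma A.4 therefore applies to $S$, $T$ and $(S,T)$ in setting (I). In setting (II) it applies to $S$ given $G$ and to $S^\circ$ given $\omega$. Its moment conditions hold because $|S|\le|\mathbf X|$, $|T|\le|\mathbf Y|$, and $\det G^\top G$ is distributed as a product of $k$ chi-squared variables.

## B Complete proofs

We first record the moments that produce the exponents. The pair $\sqrt d(\theta_1,\theta_2)$ converges in law to $(g,g')$. All its moments stay bounded, because $|\theta_1|^2\sim\mathrm{Beta}(\frac k2,\frac{d-k}2)$. Hence

$$d^a\,\mathbb E|\theta_1|^{2a}\to A_a,\qquad d^a\,\mathbb E(\theta_1\cdot\theta_2)^a\to B_a.\tag{5}$$

For odd $a$ the second expectation is exactly zero, as one sees by changing the sign of a row.

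Without truncation, the inner product behind $\|\cdot\|$ satisfies

$$\big\langle(\theta\cdot z)^a,(\theta'\cdot z)^a\big\rangle=a!\,(\theta\cdot\theta')^a.\tag{6}$$

Components of different degrees, or bidegrees, are orthogonal. Truncation leaves finitely many of them. It does not change those of degree at most $N$, and it can only shrink the others.

*Proof of Theorem 4.2(c).* If every $c_{ab}$ vanished, the Laplace transform of $(X,Y)$ would factorize near zero, and $X,Y$ would be independent. So $m<\infty$. Take $N>20m$.

Let $P$ be the law of $(S,T)$ given $\omega$. Let $P_1,P_2$ be its marginals, and put $Q=P_1\otimes P_2$. Lemmas A.3, A.4 and A.6 give

$$s_d=\mathbb E\,\mathbf 1_{\mathcal E}\big[\mathcal H(P_1)+\mathcal H(P_2)-\mathcal H(P)\big]+O(d^{-N/20}).$$

We have $f_Q=f_{P_1}\otimes f_{P_2}$, and the marginals of $f_P\varphi$ are $f_{P_1}\varphi$ and $f_{P_2}\varphi$. Thus on $\mathcal E$, up to negligible Gaussian tails,

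$$\mathcal H(P_1)+\mathcal H(P_2)=-\int_Df_P\varphi\log(f_Q\varphi).$$

Apply Lemma A.5. The coefficients of $\Lambda_P-\Lambda_Q$ have polynomially bounded moments, so the indicator can be removed. We obtain

$$J_d=\Big(\frac12+o(1)\Big)\,\mathbb E\|\Lambda_P-\Lambda_Q\|^2+O(d^{-N/20}).\tag{7}$$

Let $\kappa_{ab}$ be the joint cumulants of $(X,Y)$. By additivity of cumulants,

$$(\Lambda_P-\Lambda_Q)(z,z')=\sum_{a,b\ge1}\frac{\kappa_{ab}}{a!\,b!}\sum_{i=1}^d(\theta_i\cdot z)^a(\phi_i\cdot z')^b.$$

By (5), (6) and the independence of $\Theta$ and $\Phi$, the untruncated component of bidegree $(a,b)$ has expected squared norm

$$\frac{\kappa_{ab}^2}{a!\,b!}\Big[d\,\mathbb E|\theta_1|^{2a}\,\mathbb E|\theta_1|^{2b}+d(d-1)\,\mathbb E(\theta_1\cdot\theta_2)^a\,\mathbb E(\theta_1\cdot\theta_2)^b\Big]=\frac{\kappa_{ab}^2\,(w_{ab}+o(1))}{a!\,b!\;d^{\,e_{ab}}}.$$

It remains to replace cumulants by covariances. Since $X$ and $Y$ are centered, the moment–cumulant formula writes $c_{ab}-\kappa_{ab}$ as a sum of products, each containing a factor $\kappa_{a'b'}$ with $a',b'\ge1$ and $a'+b'\le a+b-2$. Such a factor has $e_{a'b'}\le a+b-3<e_{ab}$. By induction on $e_{ab}$, we get $\kappa_{ab}=0$ when $e_{ab}<m$, and $\kappa_{ab}=c_{ab}$ when $e_{ab}=m$. The components with $e_{ab}=m$ have degree at most $m+2\le N$. Substituting in (7) finishes the proof. □

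*Proof of Proposition 4.3.* The law of $X$ is determined by its moments. If all its conditional moments given $Y$ were constant, $X$ and $Y$ would be independent. So $j$ exists. We saw in Section A.3 that $v_1<1$.

Take $N>20j$. Let $Q$ be the law of $S$ given $G$, and let $P$ be the law of $S^\circ$ given $\omega$. Lemmas A.3, A.4 and A.6 give

$$u_d=\mathbb E[\mathbf 1_{\mathcal E_G}\mathcal H(Q)]-\mathbb E[\mathbf 1_{\mathcal E}\mathcal H(P)]-k\log\tau+O(d^{-N/20}).$$

By (3), $u_d\to-\frac k2\log(1-v_1)$. This settles the case $j=1$.

Let $j\ge2$. Then $\tau=1$ and $S^\circ=S$, so $\mathbb E[f_P\mid G]=f_Q$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal E_G}\mathcal H(Q)]=-\mathbb E\Big[\mathbf 1_{\mathcal E_G}\int_Df_P\varphi\log(f_Q\varphi)\Big].$$

The coefficients of $f_P$ and $\Lambda_P$ have polynomially bounded moments. We may thus replace $\mathcal E_G$ by $\mathcal E$ at negligible cost, and Lemma A.5 again yields (7).

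Let $\delta_a(Y)$ be the $a$-th conditional cumulant of $X$ given $Y$, minus the unconditional one. Then

$$(\Lambda_P-\Lambda_Q)(z)=\sum_{a\ge j}\frac1{a!}\sum_{i=1}^d\delta_a(Y_i)(\theta_i\cdot z)^a.$$

The untruncated component of degree $a$ has expected squared norm

$$\frac1{a!}\Big[d\,\mathbb E\delta_a^2\ \mathbb E|\theta_1|^{2a}+d(d-1)(\mathbb E\delta_a)^2\,\mathbb E(\theta_1\cdot\theta_2)^a\Big].$$

For a centered variable, the $a$-th cumulant is the $a$-th moment plus a polynomial in the moments of order at most $a-2$. So for $a\in\{j,j+1\}$ we have $\delta_a=\mathbb E[X^a\mid Y]-\mathbb EX^a$, which has mean zero. By (5), degree $j$ contributes $(A_jv_j/j!+o(1))\,d^{1-j}$, and degree $j+1$ contributes $O(d^{-j})$. Each degree $a\ge j+2$ contributes $O(d^{2-a})=O(d^{-j})$. Now apply (7). □

*Proof of Theorem 4.2(a,b).* By Lemma A.1, $s_d=u_d$ if $Y$ is thin, and $u_d=d\,\mathsf I(X;Y)$ if $X$ is thin. This proves (a) and reduces (b) to Proposition 4.3. □

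*Proof of Theorem 4.1.* If both variables are thin, use Lemma A.1. Otherwise we may assume that $X$ is thick, and it suffices to show that $u_d=o(d)$.

Let $(X^*,Y^*)$ be the pair conditioned on $|X|\le t$. For large $t$ the variable $X^*$ is thick, because a countable union of sets of dimension zero has dimension zero. By (1), $\mathsf I(X^*;Y^*)<\infty$. For $n\ge0$, put $u_n^*=\mathsf I(G^\top\mathbf X^*;\mathbf Y^*\mid G)$, computed in dimension $n$. Each $u_n^*$ is finite. The sequence is zero if $X^*$ and $Y^*$ are independent, and otherwise converges by Proposition 4.3. Hence $\sup_nu_n^*<\infty$.

Put $V=X\mathbf 1\{|X|>t\}$. Given $\mathbf V=(V_1,\dots,V_d)$, the $X_i$ with $V_i\ne0$ are known. The pairs with $V_i=0$ are independent copies of $(X^*,Y^*)$, and are independent of the other pairs. The chain rule therefore gives

$$u_d\le\mathsf I(\mathbf V;\mathbf Y)+\mathsf I(G^\top\mathbf X;\mathbf Y\mid G,\mathbf V)\le d\,\mathsf I(V;Y)+\sup_nu_n^*.$$

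Finally,

$$\mathsf I(V;Y)\le\mathsf H(\mathbf 1\{|X|>t\})+\mathbb E\big[\mathbf 1\{|X|>t\}\,\mathsf{KL}(\mathbb P_{Y\mid X}\,\|\,\mathbb P_Y)\big].$$

This tends to zero as $t\to\infty$, because $\mathsf I(X;Y)<\infty$. Thus $u_d/d\to0$. □

*Proof of Proposition 4.4.* Let $\mathbf X'$ be an independent copy of $\mathbf X$. Since $|x|\ge\prod_i|x_i|^{1/d}$ and $2k/d\le\alpha$,

$$\mathbb E|\mathbf X-\mathbf X'|^{-2k}\le\big(\mathbb E|X_1-X_2|^{-2k/d}\big)^d<\infty.$$

The same holds for $\mathbf Y$. By Cauchy–Schwarz, (2) is finite for $\lambda=\mathbb P_{\mathbf X,\mathbf Y}$. So $(G^\top\mathbf X,H^\top\mathbf Y)$ has a conditional density $p$ given $G,H$, with $\mathbb E\|p\|_2^2<\infty$. By Jensen's inequality, its conditional entropy is at least $-\log\mathbb E\|p\|_2^2>-\infty$. The conditional entropies of $G^\top\mathbf X$ and $H^\top\mathbf Y$ are bounded above, since both vectors have a finite moment of order $\alpha$. Hence $s_d<\infty$. □
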